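# NONPARAMETRIC ESTIMATION OF THE RELATIVE RISK WITHOUT A COMMON BASELINE HAZARD

Claude

*Autonomous unpublished manuscript*

The Cox model is studied when every subject has its own unknown baseline hazard function, which may depend arbitrarily on the subject's covariate path. The $d$ covariates are external, are recorded throughout the study (also after a terminal event), and satisfy two-sided density bounds like those of a fractional Brownian motion of index $H$. For baselines of smoothness $\beta>H$ and a log relative risk of smoothness $s>d$, the minimax integrated squared error over this model is found up to constants. Poisson recurrent events and a single terminal event are both covered. The regression rate $n^{-2s/(2s+d)}$ is attained exactly when $\beta\ge sH$ for $d\ge3$, and exactly when $\beta\ge(s+1)H$ for $d=2$. For $d=1$ the threshold is $(2s+1)H$, and a terminal event also requires $(s+1)H\le1$.

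*Key words and phrases.* Cox model, frailty, minimax rates, relative risk, time dependent covariates, unmeasured confounding.

## 1. Introduction

In the nonparametric version of the Cox (1972) model, a subject at risk with covariate $x_i(t)\in\mathbb R^d$ has intensity $\lambda_0(t)\exp\{\theta_0(x_i(t))\}$. O'Sullivan (1993) proved that penalized partial likelihood estimates a log relative risk $\theta_0$ of smoothness $s>3d/2$ with integrated squared error $O_p(n^{-2s/(2s+d)})$. This is the optimal regression rate of Stone (1982), and his bound is the same whether or not the covariates move.

The partial likelihood compares different subjects, so it relies on their sharing the baseline $\lambda_0$. An omitted risk factor generally invalidates this assumption. We remove it and consider the intensity

$$y_i(t)\,\lambda_i(t)\exp\{\theta_0(x_i(t))\},\qquad 0\le t\le1,\quad i=1,\dots,n.\tag{1.1}$$

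Here $y_i$ indicates that subject $i$ is at risk, and $\lambda_i$ is an unobserved function which may depend in any way on the whole path $x_i$. There are $n$ nuisance functions, and in a survival study there is at most one event for each.

If covariates are constant in time, $\lambda_i$ absorbs $\theta_0$ and nothing is identified. We show that covariates which fluctuate more roughly than the baselines make $\theta_0$ estimable. We find the minimax rate, and hence the exact condition under which dropping the common baseline leaves the rate unchanged.

### 1.1. Definition of the model and some assumptions

A subject has a continuous covariate path $x$ and two unobserved random functions $\lambda>0$ and $\kappa\ge0$. Given $(x,\lambda,\kappa)$, let $N^*$ and $N^\dagger$ be independent Poisson processes on $[0,1]$ with rates

$$\lambda(t)e^{\theta_0(x(t))}\qquad\text{and}\qquad\kappa(t)e^{\eta_0(x(t))}.$$

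The observed counting process $N$ arises in one of two ways.

* In the *recurrent scheme*, $N=N^*$.
* In the *terminal scheme*, follow-up stops at the first point of $N^*+N^\dagger$. This point is an event, counted by $N$, if it belongs to $N^*$. Otherwise it is a dropout.

Since $\lambda$ and $\kappa$ may be dependent, dropout may be informative. We write $|\cdot|$ for the maximum norm of a vector and for the volume of a set. The region of estimation is $\mathcal X=[0,1]^d$, and paths may leave it.

**ASSUMPTION A** (Measurement model). Fix $0<H<1$ and $K<\infty$.

(i) The subjects are iid, and each path $x_i$ is observed on all of $[0,1]$.

(ii) For $k\le d+3$ and $t_1<\dots<t_k$, put $\tau_j=(t_j-t_{j-1})^H$. The vector $(x(t_1),\dots,x(t_k))$ has a density satisfying

$$p(z_1,\dots,z_k)\le Ke^{-|z_1|/K}\prod_{j=2}^k\tau_j^{-d}\exp\{-|z_j-z_{j-1}|/(K\tau_j)\}.$$

(iii) For $k=3$, we have $p(z_1,z_2,z_3)\ge K^{-1}(\tau_2\tau_3)^{-d}$ whenever $z_1,z_2,z_3\in\mathcal X$ and $|z_j-z_{j-1}|\le\tau_j$ for $j=2,3$.

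For examples, start the path from an independent standard normal vector. Fractional Brownian motion then satisfies (ii) and (iii), because the covariance matrix of a fixed number of consecutive normalized increments has eigenvalues bounded above and below [Pitt (1978)]. Uniformly elliptic diffusions with bounded coefficients having bounded derivatives satisfy them with $H=1/2$ [Aronson (1968)]. The law of $x$ is unknown, and it need not be Gaussian, Markov or stationary.

Let $\mathcal C^s=B^s_{\infty\infty}$ be the Hölder–Zygmund space, which is the ordinary Hölder space for noninteger $s$.

**ASSUMPTION B** (Parameter space). Fix $s>d$, $\beta>H$ and $L>0$.

(i) The functions $\theta_0$ and $\eta_0$ have norm at most $L$ in $\mathcal C^s(\mathbb R^d)$.

(ii) Almost surely, $\log\lambda$ and $\kappa$ have norm at most $L$ in $\mathcal C^\beta[0,1]$.

The conditional law of $(\lambda,\kappa)$ given $x$ is otherwise unrestricted. Additive constants in $\theta_0$ are not identified, so error is measured by $\|\theta\|_*=\inf_c\|\theta-c\|_{L_2(\mathcal X)}$.

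### 1.2. Minimax convergence result

Put $\beta_*=\beta$ in the recurrent scheme and $\beta_*=\min(\beta,1+Hs)$ in the terminal scheme. Let $\gamma=1-H/\beta_*$ and

$$r_n=n^{-2s/(2s+d)}+\begin{cases}n^{-\gamma},&d\gamma<2,\\ n^{-\gamma}\log n,&d\gamma=2,\\ n^{-2s\gamma/(2s-2+d\gamma)},&d\gamma>2.\end{cases}\tag{1.2}$$

**THEOREM 1.** *In either scheme, let $\mathcal M$ be the set of laws satisfying Assumptions A and B, where $K$ exceeds a constant $K_0(H,d)$. There are $0<c<C<\infty$ such that the following hold for all large $n$.*

(i) *The estimator $\hat\theta_n$ of Section 2.4 satisfies $\sup_{\mathcal M}E\|\hat\theta_n-\theta_0\|_*^2\le Cr_n$.*

(ii) *Every estimator $\tilde\theta_n$ satisfies $\sup_{\mathcal M}E\|\tilde\theta_n-\theta_0\|_*^2\ge cr_n$, even without dropout. If $d\ge2$ or $\beta_*=\beta$, this remains true when the law of $x$ is fixed at any known law satisfying Assumption A.*

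(iii) *We have $r_n\asymp n^{-2s/(2s+d)}$ if and only if*

$$\beta_*\ge\begin{cases}(2s+1)H,&d=1,\\ (s+1)H,&d=2,\\ sH,&d\ge3.\end{cases}\tag{1.3}$$

**PROOF.** We begin with (iii). If $d\le2$, then $d\gamma<2$, and (1.3) says that $\gamma\ge2s/(2s+d)$. For $d\ge3$, note that $r_n\ge n^{-2s\gamma/(2s-2+d\gamma)}$ in all three cases of (1.2). This quantity is at most the regression rate exactly when $\gamma\ge1-1/s$, that is, when $\beta_*\ge sH$. In that case $d\gamma>d-1\ge2$, so the third case of (1.2) applies.

Part (i) is Theorem 3.3. Part (ii) is Theorem 4.1 when $\beta_*=\beta$. If $\beta_*=1+Hs<\beta$ and $d\ge2$, then (1.3) holds and Theorem 4.1 again suffices. In the remaining case, combine Theorems 4.1 and 4.2. □

### 1.3. Discussion and outline

Consider two diffusion covariates and $s=3$. Every subject may have an arbitrary baseline of smoothness 2, and at most one event per subject still gives the regression rate $n^{-3/4}$. With one covariate, $H=1/2$, $s=2$ and $\beta\ge5/2$, recurrent events give the familiar $n^{-4/5}$. Terminal events then give $n^{-3/4}$, however smooth the baselines are.

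The exponents can be understood as follows. A perturbation of $\theta_0$ of height $v$ and spatial scale $2^{-j}$ moves the log intensity by about $v2^jh^H$ over a short time $h$. Individual baselines can imitate this on the time scales where $v2^jh^H\le h^\beta$. What remains has size $h^\beta$, with $h$ the scale of equality. It must exceed $(2^{jd}/n)^{1/2}$ if $2^{jd}$ coefficients are to be estimated. Each spatial frequency therefore needs its own time scale.

The rate results of Huang, Kooperberg, Stone and Truong (2000), Zhong, Mueller and Wang (2022) and Underwood et al. (2025) extend the nonparametric Cox model to other function classes, and all retain a common baseline. Identification and estimation with a time-constant frailty independent of the covariates are treated by Elbers and Ridder (1982), Brinch (2007) and Hausman and Woutersen (2014). Chamberlain (1985) eliminates a dependent frailty by using repeated spells. Abbring and van den Berg (2003) identify a treatment effect under correlated heterogeneity from the timing of treatment.

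The closest statistical methods compare a subject with itself [Maclure (1991), Farrington (1995), Lumley and Levy (2000), Gasparrini (2021)]. The use of covariates recorded after the event follows Navidi (1998). Time trends and nonrecurrent outcomes that are not rare are recognized difficulties for these methods; see Allison and Christakis (2006) and Whitaker, Steer and Farrington (2018). Datta and Stein (2025) characterize when a regression slope between Gaussian fields is consistently estimable under confounding. We share their idea of separating exposure from confounder by local differencing. We know of no earlier minimax rate for a nonparametric relative risk under individual time-varying baselines.

Two further ideas are borrowed. Multiplying by $e^{-\theta}$ to remove a multiplicative effect is standard for panel data [Wooldridge (1997)]. Lemma A.1 uses the true roughness argument of Hairer and Pillai (2013) and Friz and Shekhar (2013).

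The theorem does not cover markers that cease to exist at death, or a merely measurable common baseline. The estimator is tuned using $s,\beta,H$ and $K$. When $d=1$ and $\beta_*<\beta$, the lower bound uses a least favorable covariate law, and we do not know whether it is sharp for Brownian motion itself.

Section 2 constructs the estimator, Section 3 bounds its error, and Section 4 proves the lower bounds. The Appendix establishes a nondegeneracy property of the paths.

## 2. Theoretical framework

Throughout, $n$ is large, and $c,C$ denote positive constants depending only on $d,H,K,s,\beta,L$. Fix $r=\lceil\max(s,\beta)\rceil$. Cubes $Q$ are open, $\|\cdot\|_Q$ is the $L_2(Q)$ norm, and $\bar\phi_Q$ is the average of $\phi$ over $Q$.

We use standard facts about $\mathcal C^s$ [Meyer (1992), Triebel (1983)]. Exponentiation preserves bounded sets. On a cube of side $b$, an element of a bounded set is within $Cb^s$ of a polynomial of degree at most $s$, and for $s>1$ the gradients are within $Cb^{s-1}$. In one variable, the norm is equivalent to the supremum of the scaling coefficients and of $2^{i(s+1/2)}$ times the level $i$ coefficients, in absolute value, in a sufficiently regular wavelet basis.

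Given $(x,\lambda,\kappa)$, the mean of $dN(t)$ is $\mu(t)\,dt$, where

$$\mu(t)=u(t)e^{\theta_0(x(t))},\qquad u(t)=\lambda(t)S(t).\tag{2.1}$$

Here $S=1$ in the recurrent scheme, and $S(t)=\exp\{-\int_0^t(\lambda e^{\theta_0(x)}+\kappa e^{\eta_0(x)})\}$ in the terminal scheme. Thus $c\le\mu\le C$. Since the points of $N$ are points of $N^*$, the Poisson moment formula gives

$$E\Big[N(1)^k\int g\,dN\Big]\le C\,E\int g\,dt,\qquad k\le3,\tag{2.2}$$

for any nonnegative function $g$ of $t$ and the path.

### 2.1. Windows and a representation for the nuisance factor

The local construction has an accuracy parameter $\varepsilon\in[n^{-1/2},n^{-s/(2s+d)}]$. Let $\lfloor y\rfloor_2$ be the largest integer power of 2 not exceeding $y$. Put

$$\delta=\lfloor\varepsilon^{1-\gamma}\rfloor_2,\qquad h=4\delta^{1/H},$$

and define two further lengths.

* *Case I*, $\beta_*\ge Hs$: take $D=\delta$ and $\ell=\lfloor\varepsilon^{1/s}\rfloor_2$.
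* *Case II*, $\beta_*<Hs$: take $D=\ell=\lfloor\varepsilon^{\gamma/(s-1)}\rfloor_2$.

All of $\delta,h,D,\ell$ lie in $[n^{-C},n^{-c}]$. With $a=\delta/D$,

$$\ell\le D,\qquad a\le1,\qquad h^{\beta_*}\asymp\varepsilon\asymp a\ell^s.\tag{2.3}$$

The *windows* are the intervals $[kh,(k+1)h)$ contained in $[0,1]$. For a window $I$ with left endpoint $t_0$, set

$$\omega(v)=\frac{x(t_0+hv)-x(t_0)}{\delta},\qquad Y_0(v)=v,\qquad Y_{k\alpha}(v)=\int_0^vq^k\omega(q)^\alpha\,dq,\tag{2.4}$$

where $0\le v\le1$, $0\le k\le r$, and $\alpha$ is a multi-index of order $1,\dots,r$. Let $m(v)$ be the vector of all monomials of degree at most $r(r+2)$ in $Y=(Y_0,(Y_{k\alpha}))$. Their span, as functions of $t=t_0+hv$, is denoted by $\mathcal N_I$. This space is computed from the path alone.

The window is *admissible* for a cube $Q$ if $\sup|\omega|<M$ and all eigenvalues of

$$\Gamma=\int_0^1m(v)m(v)^T1_Q(x(t_0+hv))\,dv$$

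exceed $1/M$. The constant $M$ is fixed in Lemma A.2. On an admissible window $m$ and $m'$ are bounded, so

$$\sup_I g^2+h^2\sup_I(g')^2\le Ch^{-1}\int_Ig(t)^21_Q(x(t))\,dt,\qquad g\in\mathcal N_I.\tag{2.5}$$

**LEMMA 2.1.** *If $\sup|\omega|<M$, then $\sup_I|\mu-\mu(t_0)|\le C\delta$, and some $g\in\mathcal N_I$ satisfies $\sup_I|u-g|\le C\varepsilon$.*

**PROOF.** The functions $e^{\theta_0}$ and $S$ are Lipschitz, and $\lambda$ is Hölder of order $H$. This proves the first claim. In the recurrent scheme, the second follows by polynomial approximation of $\lambda$.

In the terminal scheme write $S(t_0+hv)=S(t_0)e^{-F(v)}$. In the integral defining $F$, replace $\lambda$ and $\kappa$ by polynomials in time, with error $Ch^\beta$. Replace $e^{\theta_0(x)}$ and $e^{\eta_0(x)}$ by polynomials in $\omega$, with error $C\delta^s$. The result $\tilde F$ is a polynomial in $Y$ of degree at most $r+1$, and

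$$|F-\tilde F|\le C(h^{1+\beta}+h\delta^s),\qquad|\tilde F|\le Ch.$$

Multiply $S(t_0)\sum_{k\le r}(-\tilde F)^k/k!$ by the polynomial approximating $\lambda$. The product lies in $\mathcal N_I$ and is within $C(h^\beta+h^{1+Hs})\le C\varepsilon$ of $u$. □

### 2.2. Local estimating equations

Let $Q\subset\mathcal X$ be a cube and $\phi\in L_2(Q)$. On each window admissible for $Q$, regress $\phi(x(t))$ on $\mathcal N_I$ by least squares with weight $1_Q(x(t))\,dt$. Let $w_Q\phi(t)$ be the residual. Set $w_Q\phi(t)=0$ if $x(t)\notin Q$ or if $t$ is in no admissible window. Then

$$\int_Iw_Q\phi(t)\,g(t)\,dt=0,\qquad g\in\mathcal N_I.\tag{2.6}$$

Now let $Q$ have side $D$, and divide it into cells of side $\ell$. Let $\mathcal P_Q$ consist of the functions which are polynomials of degree at most $r$ on each cell, and let $\mathcal P_Q^0$ be the subspace with mean zero. Define

$$\hat A_Q(\psi,\phi)=\frac1n\sum_{i=1}^n\int w_{Q,i}\psi(t)\,\phi(x_i(t))\,dN_i(t),$$

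where $w_{Q,i}$ is computed from $x_i$. Its expectation is

$$A_Q(\psi,\phi)=E\int w_Q\psi(t)\,\phi(x(t))\,\mu(t)\,dt.\tag{2.7}$$

By (2.1), (2.6) and Lemma 2.1, this nearly vanishes at $\phi=e^{-\theta_0}$. Accordingly, let $\hat\rho_Q\in1+\mathcal P_Q^0$ solve the linear system

$$\hat A_Q(\psi,\hat\rho_Q)=0\qquad\text{for all }\psi\in\mathcal P^0_Q,\tag{2.8}$$

with $\hat\rho_Q=1$ if the system is singular. The local estimate $\hat\theta_Q$ is minus the logarithm of $\hat\rho_Q$, after $\hat\rho_Q$ is truncated to $[1/2,2]$.

### 2.3. Bounds on the information

The space $\mathcal N_I$ is built from the same path as the signal $\phi(x(t))$. We must show that projecting it out does not remove the signal.

We use an elementary inequality. Divide a cube $R$ into $k^d$ equal cells, $k\ge2$, and let $Q'$ range over the cubes formed by $2^d$ cells with a common vertex. Then

$$\|\phi-\bar\phi_R\|_R^2\le Ck^2\sum_{Q'}\|\phi-\bar\phi_{Q'}\|_{Q'}^2.\tag{2.9}$$

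Indeed, the sum controls the variation within cells and the squared differences of adjacent cell averages, weighted by cell volume. The grid graph $\{1,\dots,k\}^d$ has spectral gap at least $c/k^2$, which gives (2.9).

**LEMMA 2.2.** *If $Q\subset\mathcal X$ has side $\delta$, then for every $\phi\in L_2(Q)$,*

$$E\int(w_Q\phi)^2dt\ge c\|\phi-\bar\phi_Q\|_Q^2.$$

**PROOF.** Constants belong to $\mathcal N_I$, so assume $\bar\phi_Q=0$. Fix $0<b\le1/4$. Let $t$ be in the first quarter of a window $I$, and put $t'=t+bh$ and $\tau=(bh)^H=(4b)^H\delta$. If $I$ is admissible and $x(t),x(t')\in Q$, then (2.5), applied to the least squares fit, gives

$$\{\phi(x(t))-\phi(x(t'))\}^2\le3w_Q\phi(t)^2+3w_Q\phi(t')^2+\frac{Cb^2}{h}\int_I(\phi^21_Q)(x(q))\,dq.$$

Take expectations over this event, integrate over $t$, and sum over windows. Lemma A.2 on the left and Assumption A(ii) on the right yield

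$$c\tau^{-d}\iint_{z,z'\in Q,\ |z-z'|\le\tau}\{\phi(z)-\phi(z')\}^2dz\,dz'\le6E\int(w_Q\phi)^2dt+Cb^2\|\phi\|_Q^2.$$

The constants do not depend on $b$. By (2.9) with $k=\lceil2\delta/\tau\rceil$, the left side is at least $cb^{2H}\|\phi\|_Q^2$. Since $H<1$, a small fixed $b$ completes the proof. □

**LEMMA 2.3.** *If $Q\subset\mathcal X$ has side $D$ and $\psi\in\mathcal P_Q^0$, then*

(i) $\sup|w_Q\psi|\le Ca\ell^{-d/2}\|\psi\|_Q$;

(ii) $ca^2\|\psi\|_Q^2\le E\int(w_Q\psi)^2dt\le Ca^2\|\psi\|_Q^2$;

(iii) $A_Q(\psi,\psi)\ge ca^2\|\psi\|_Q^2$.

**PROOF.** Equivalence of norms on polynomials gives $\sup|\psi|\le C\ell^{-d/2}\|\psi\|_Q$. In Case I we have $a=1$, so (i) follows from (2.5). Part (ii) follows from Lemma 2.2, the contraction property of least squares, and the bounded density of $x(t)$.

In Case II, $\psi$ is a single polynomial. While $x(t)\in Q$ during an admissible window, $\psi(x(t))$ varies by at most $C\delta\ell^{-1-d/2}\|\psi\|_Q$. Subtracting a constant and using (2.5) proves (i). Since $P\{x(t)\in Q\}\le K\ell^d$, the upper bound in (ii) follows.

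For the lower bound, partition $Q$ into cubes $Q'$ of side $\delta$. A window admissible for $Q'$ is admissible for $Q$, and separate fits on the $Q'$ can only reduce the residual sum of squares. Hence Lemma 2.2, equivalence of polynomial norms, and Poincaré's inequality give

$$E\int(w_Q\psi)^2dt\ge c\sum_{Q'}\|\psi-\bar\psi_{Q'}\|_{Q'}^2\ge c\delta^2\|\nabla\psi\|_Q^2\ge ca^2\|\psi\|_Q^2.$$

For (iii), replace $\mu(t)$ in (2.7) by its value at the start of each window. By (2.6), the resulting expression is at least $cE\int(w_Q\psi)^2dt$. By Lemma 2.1 and (ii), the replacement error is at most $C\delta a\|\psi\|_Q^2=CDa^2\|\psi\|_Q^2$. Finally, $D\to0$. □

### 2.4. Multiscale decomposition and the estimator

Each $\hat\theta_Q$ estimates $\theta_0$ up to its own additive constant. We combine these estimates one frequency band at a time.

Let $\mathcal V_j$ be the piecewise polynomials of degree at most $r$ on the dyadic cubes of side $2^{-j}$ in $\mathcal X$, and let $\mathcal V_{-1}$ be the constants. Put $\mathcal W_j=\mathcal V_j\ominus\mathcal V_{j-1}$, so that $\dim\mathcal W_j\le C2^{jd}$. Let $\mathcal Q$ consist of the cubes of side $D$ in $\mathcal X$ with vertices in $(D/2)\mathbb Z^d$. A point belongs to at most $2^d$ of them.

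**LEMMA 2.4.** *There is a linear map $\psi\mapsto(\psi^Q)_{Q\in\mathcal Q}$ on $\mathcal W_j$ such that $\psi^Q$ vanishes outside $Q$, $\int\psi^Q=0$, $\sum_Q\psi^Q=\psi$, and*

$$\sum_Q\|\psi^Q\|_Q^2\le C\max(1,2^{-j}/D)^2\|\psi\|_{\mathcal X}^2.$$

**PROOF.** The function $\psi$ has mean zero on each dyadic cube $R$ of side $b=\max\{D,\min(1,2^{1-j})\}$. By (2.9), the functional

$$(\phi|_Q-\bar\phi_Q)_{Q\subset R}\longmapsto\int_R\phi\psi,\qquad\phi\in L_2(R),$$

is well defined on a subspace of $\bigoplus_{Q\subset R}L_2(Q)$ and has norm at most $C(b/D)\|\psi\|_R$. Take $(\psi^Q)_{Q\subset R}$ to be its Riesz representer in the closure of that subspace. Set $\psi^Q=0$ for cubes contained in no $R$. □

Define

$$\varepsilon_j=(2^{jd}/n)^{1/2},\qquad v_j=\max(\varepsilon_j,2^{-j}\varepsilon_j^\gamma),\qquad J=\max\{j\ge0:v_j\le2^{-js}\}.\tag{2.10}$$

Since $s>1$, the sequence $2^{js}v_j$ increases geometrically. Therefore $J\asymp\log n$ and

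$$v_J\asymp2^{-Js}\asymp\max\{n^{-s/(2s+d)},n^{-s\gamma/(2s-2+d\gamma)}\}.$$

Summing the geometric sequences $\varepsilon_j^2$ and $n^{-\gamma}2^{j(d\gamma-2)}$ gives

$$\sum_{j=0}^Jv_j^2\asymp r_n.\tag{2.11}$$

For each $j\le J$, compute the local estimates with $\varepsilon=\varepsilon_j$, which is in the permitted range. With $\mathcal B_j$ an orthonormal basis of $\mathcal W_j$, set

$$\hat\theta_n=\sum_{j=0}^J\sum_{\psi\in\mathcal B_j}\Big(\sum_{Q\in\mathcal Q}\int_Q\hat\theta_Q\psi^Q\Big)\psi.\tag{2.12}$$

The windows, the cubes and the local estimates in (2.12) all depend on $j$.

## 3. Error analysis

Fix $\varepsilon$ and $Q\in\mathcal Q$. Let $\rho_Q$ be $e^{-\theta_0}$ divided by its average over $Q$, so that $|\rho_Q-1|\le CD$ on $Q$. Its $L_2$ projection $\rho_Q^*$ on $\mathcal P_Q$ has mean one and satisfies $\sup|\rho^*_Q-\rho_Q|\le C\ell^s$. In Case II we also have $\sup|\nabla(\rho^*_Q-\rho_Q)|\le C\ell^{s-1}$.

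Regard $A_Q$, $\hat A_Q$ and $\Delta_Q=\hat A_Q-A_Q$ as operators from $\mathcal P_Q$ to $\mathcal P_Q^0$, through $\langle\psi,A_Q\phi\rangle=A_Q(\psi,\phi)$. Inverses refer to their restrictions to $\mathcal P_Q^0$. Lemma 2.3(iii) gives $\|A_Q^{-1}\|\le Ca^{-2}$.

**LEMMA 3.1** (Systematic error). $\|A_Q^{-1}(A_Q\rho_Q^*)\|_Q\le C|Q|^{1/2}\ell^s$.

**PROOF.** Consider the times in an admissible window at which $x(t)\in Q$. The function $\rho_Q(x(t))\mu(t)$ is a bounded constant multiple of $u(t)$, so it is within $C\varepsilon$ of $\mathcal N_I$. The function $(\rho_Q^*-\rho_Q)(x(t))\mu(t)$ is bounded by $C\varepsilon$ in Case I. In Case II it is within $C\delta\ell^{s-1}\le C\varepsilon$ of a constant. Thus (2.6) and Lemma 2.3(ii) give

$$|A_Q(\psi,\rho_Q^*)|\le C\varepsilon\,E\int|w_Q\psi|\,dt\le C\varepsilon a|Q|^{1/2}\|\psi\|_Q.$$

Multiply by $Ca^{-2}$ and use (2.3). □

**LEMMA 3.2** (Linearization). *Put $\zeta_Q=A_Q^{-1}\Delta_Q\rho_Q^*$. For a constant $c_Q$,*

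$$\hat\theta_Q=\theta_0+c_Q+\zeta_Q/\rho_Q+R_Q\quad\text{on }Q,\qquad E\|R_Q\|_Q^2\le C|Q|\ell^{2s}.$$

**PROOF.** Let $\sigma=a^{-1}(n\ell^d)^{-1/2}\log n$. From $n^{-1}\le\varepsilon^2$, (2.3) and $s>d$, we obtain

$$\sigma^2\le C\ell^{2s-d}\log^2n\le\ell^s,\qquad n\ell^d\ge cn^{1/2}.\tag{3.1}$$

Write $\hat A_Q=n^{-1}\sum_iZ_i$. Each event contributes a rank one operator to $Z_i$. Lemma 2.3 and (2.2) therefore give

$$\|Z_i\|\le Ca\ell^{-d}N_i(1),\qquad\|EZ_iZ_i^T\|+\|EZ_i^TZ_i\|\le Ca^2\ell^{-d}.$$

Replace $Z_i$ by zero when $N_i(1)>\log n$. By the Poisson tail, both the probability of any replacement and the change in the mean decay faster than every power of $n$.

The matrix Bernstein inequality [Tropp (2012), Theorem 1.6] states that independent centered $p\times q$ matrices $T_i$ with $\|T_i\|\le b$ satisfy

$$P\Big\{\Big\|\sum T_i\Big\|\ge t\Big\}\le(p+q)\exp\{-t^2/(2v+2bt/3)\},$$

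where $v$ bounds the norms of $\sum ET_iT_i^T$ and $\sum ET_i^TT_i$. For the centered truncated matrices and $t\asymp na^2\sigma$, the exponent is at most $-c\min\{\log^2n,(n\ell^d)^{1/2}\}$. The dimensions are polynomial in $n$. Hence the event $\Omega=\{\|\Delta_Q\|\le a^2\sigma\}$ fails with probability smaller than every power of $1/n$.

On $\Omega$ we have $\|A_Q^{-1}\Delta_Q\|\le C\sigma\le1/2$. The system (2.8) is then nonsingular, and

$$\hat\rho_Q-\rho^*_Q=-(\mathrm{Id}+A_Q^{-1}\Delta_Q)^{-1}\{A_Q^{-1}(A_Q\rho_Q^*)+\zeta_Q\}.$$

Also $\|\zeta_Q\|_Q\le C\sigma|Q|^{1/2}$ on $\Omega$. By Lemma 3.1 and (3.1), it follows that

$$\hat\rho_Q=\rho_Q-\zeta_Q+R_Q',\qquad\|R'_Q\|_Q\le C|Q|^{1/2}\ell^s\quad\text{on }\Omega.$$

The truncated logarithm is Lipschitz, and it is smooth near 1. Taking $c_Q=-\log\rho_Q-\theta_0$, we get $|R_Q|\le C(|R_Q'|+\zeta_Q^2)$ on $\Omega$. Everywhere, $|R_Q|\le C(1+\zeta_Q^2)$.

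It remains to bound $E\zeta_Q(z)^4$. Evaluation at $z$ has norm at most $C\ell^{-d/2}$ on $\mathcal P_Q^0$. Thus $\zeta_Q(z)=\Delta_Q(\psi_z,\rho_Q^*)$ for a deterministic $\psi_z$ with $\|\psi_z\|_Q\le Ca^{-2}\ell^{-d/2}$. This is an average of centered iid variables. By (2.2) and Lemma 2.3, their second and fourth moments are at most $Ca^{-2}\ell^{-d}$ and $Ca^{-4}\ell^{-3d}$. Hence $E\zeta_Q(z)^4\le C\sigma^4\le C\ell^{2s}$. □

**THEOREM 3.3** (Upper bound). *Under Assumptions A and B, $E\|\hat\theta_n-\theta_0\|_*^2\le Cr_n$.*

**PROOF.** Fix $j\le J$ and put $k_j=\max(1,2^{-j}/D)$. The constants $c_Q$ cancel in (2.12). The error in the coefficient of $\psi\in\mathcal B_j$ is therefore

$$\sum_Q\int(\zeta_Q/\rho_Q)\psi^Q+\sum_Q\int R_Q\psi^Q.\tag{3.2}$$

The first sum equals $\sum_Q\Delta_Q(\chi_Q,\rho_Q^*)$, with deterministic $\chi_Q\in\mathcal P_Q^0$ satisfying $\|\chi_Q\|_Q\le Ca^{-2}\|\psi^Q\|_Q$. It has mean zero. By (2.2), bounded overlap of the cubes, and Lemmas 2.3 and 2.4, its variance is at most

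$$\frac Cn\sum_QE\int(w_Q\chi_Q)^2dt\le\frac{Ck_j^2}{na^2}.$$

Summing over $\mathcal B_j$ gives $Ck_j^2\varepsilon_j^2/a^2$.

The second sum in (3.2) is a linear functional of $\psi\in\mathcal W_j$. The sum of its squares over $\mathcal B_j$ is its squared norm, which is at most $Ck_j^2\sum_Q\|R_Q\|_Q^2$. By Lemma 3.2 and (2.3), the expectation is again at most $Ck_j^2\varepsilon_j^2/a^2$.

Now $k_j\varepsilon_j/a=\varepsilon_j\max(D,2^{-j})/\delta$. In Case I, $D=\delta$. In Case II, (2.10) gives $D^{s-1}\le\varepsilon_j^\gamma\le2^{-j(s-1)}$, so $D\le2^{-j}$. In both cases $k_j\varepsilon_j/a\le Cv_j$.

Finally, $\theta_0$ is within $C2^{-Js}\le Cv_J$ of $\mathcal V_J$. Orthogonality of the bands and (2.11) complete the proof. □

## 4. Lower bounds

Take $\kappa=0$. Suppose two models have the same law of $x$ and uniformly bounded log intensities $g_0,g_1$ for a subject at risk, given the path. In either scheme their Kullback–Leibler divergence for $n$ subjects is

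$$nE_0\int y\,\{e^{g_0}(g_0-g_1)-e^{g_0}+e^{g_1}\}\,dt\le CnE\int_0^1(g_0-g_1)^2dt.\tag{4.1}$$

### 4.1. Masking by individual baselines

**THEOREM 4.1.** *Fix any covariate law satisfying Assumption A. In either scheme, the minimax risk under Assumption B is at least a constant times (1.2) evaluated at $\gamma=1-H/\beta$.*

**PROOF.** Use (2.10) with this $\gamma$. Let $\Psi$ be a compactly supported orthonormal wavelet on $\mathbb R^d$ of regularity greater than $r$. For $j$ at least some fixed $j_0$, choose $c2^{jd}$ or more functions $\psi_{jk}=\Psi(2^j\cdot-k)$ with disjoint supports in $\mathcal X$. All these functions are orthogonal and have mean zero. For signs $\xi=(\xi_{jk})$ and a small constant $c_1$, put

$$\theta_\xi=\sum_{j=j_0}^J\theta_{j,\xi},\qquad\theta_{j,\xi}=c_1v_j\sum_k\xi_{jk}\psi_{jk}.$$

Then $\|\theta_\xi\|_{\mathcal C^s}\le Cc_1\sum_{j\le J}2^{js}v_j\le Cc_1$.

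Write $F_j=\theta_{j,\xi}\circ x$. We construct linear operators $U_j$, depending on $x$ but not on $\xi$, such that for every $\xi$

$$\Big\|\sum_jU_jF_j\Big\|_{\mathcal C^\beta}\le Cc_1,\qquad E\int_0^1(F_j-U_jF_j)^2dt\le Cc_1^2\varepsilon_j^2.\tag{4.2}$$

If $v_j=\varepsilon_j$, take $U_j=0$. Otherwise put $h_j=\varepsilon_j^{1/\beta}$, so that $\theta_{j,\xi}$ has Lipschitz constant at most $Cc_1h_j^{\beta-H}$.

Extend $x$ by its endpoint values. Take a compactly supported orthonormal wavelet basis on the line, of regularity greater than $r$. Let $\chi_{il}$, $i\ge0$, be its wavelets whose supports meet $[0,1]$. Let $O_{il}$ be $2^{iH}$ times the oscillation of $x$ on the support of $\chi_{il}$. Assumption A(ii) and Kolmogorov's continuity estimate bound every moment of $O_{il}$ uniformly. Since $\int\chi_{il}=0$,

$$2^{i/2}|\langle F_j,\chi_{il}\rangle|\le Cc_1h_j^\beta(2^ih_j)^{-H}O_{il}.\tag{4.3}$$

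Let $U_j$ retain the scaling function terms and those wavelet terms for which

$$2^ih_j\le1\qquad\text{and}\qquad O_{il}\le(2^ih_j)^{-(\beta-H)/2}.$$

The scaling coefficients of $\sum_jU_jF_j$ are $O(c_1)$. Because $h_j$ is geometric in $j$, its level $i$ coefficients are bounded by

$$Cc_12^{-i(\beta+1/2)}\sum_{j:\,2^ih_j\le1}(2^ih_j)^{(\beta-H)/2}\le Cc_12^{-i(\beta+1/2)}.$$

This proves the first part of (4.2).

By (4.3), the omitted terms at level $i$ have expected squared norm at most

$$Cc_1^2h_j^{2\beta}(2^ih_j)^{-2H}\max_lE[O_{il}^2;\ (i,l)\text{ omitted}].$$

The last expectation is bounded when $2^ih_j>1$. When $2^ih_j\le1$, a sufficiently high moment bounds it by $C(2^ih_j)^2$. Summing over $i$ proves the second part.

Set $\log\lambda_\xi=-\sum_jU_jF_j$. Assumption B holds for small $c_1$. The log intensity is uniformly bounded and equals $\sum_{j,k}\xi_{jk}g_{jk}$, where

$$g_{jk}=c_1v_j(\mathrm{Id}-U_j)(\psi_{jk}\circ x).$$

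Averaging (4.2) over independent uniform signs gives $\sum_kE\int g_{jk}^2\le Cc_1^22^{jd}/n$. By (4.1), for small $c_1$ at least half of the indices $k$ at each level have the following property: changing $\xi_{jk}$ alone gives divergence at most $1/2$, whatever the other signs are.

We now apply Assouad's argument [Tsybakov (2009), Chapter 2]. Under the uniform prior on $\xi$, Pinsker's inequality shows that every estimator of such a sign errs with probability at least $1/4$. By Bessel's inequality, each such sign contributes at least $cv_j^22^{-jd}$ to the Bayes risk. The total is at least $c\sum_{j=j_0}^Jv_j^2$, which has the order given in (2.11). □

### 4.2. Masking by selection of survivors

Under frailty, past exposure removes the frailest subjects and lowers the observed hazard. A rapidly oscillating part of the relative risk can make this effect imitate an effect of the current covariate.

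**THEOREM 4.2.** *In the terminal scheme with $d=1$ and $K\ge K_0(H,1)$, the minimax risk over $\mathcal M$ is at least $cn^{-\{1-H/(1+Hs)\}}$.*

**PROOF.** In this proof $h$ is the reciprocal of a large integer, $\delta=h^H$ and $b=h\delta^{s-1}$. Fix a smooth function $g$ of period one with $|g|\le1$, equal to $1$ on $[0,1/4]$ and to $-1$ on $[1/2,3/4]$. Put $f(z)=1+c_1\delta^sg(z/\delta)$. Let $V=e^{\pm c_1}$ with equal probabilities, independently of $x$, and define

$$\varphi(t)=\log\{E(Ve^{-tV})/E(e^{-tV})\}.$$

This function is smooth, $\varphi'<0$, and its $\mathcal C^\beta[0,1]$ norm is $O(c_1)$. Compare the hypotheses

$$\begin{aligned}P_0:&\quad\theta(z)=\log f(z),&&\lambda(t)=V,\\ P_1:&\quad\theta(z)=\log f(z)+b\sin z,&&\lambda(t)=\exp\{\varphi(t)-b\sin x(0)\}.\end{aligned}$$

Both satisfy Assumption B for a small fixed $c_1$ and small $h$. Let $G(t)=\int_0^tg(x(q)/\delta)\,dq$. After $V$ is integrated out, the hazard given the path under $P_0$ is $f(x(t))\exp\varphi(t+c_1\delta^sG(t))$. The two log hazards thus differ by

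$$\varphi(t+c_1\delta^sG(t))-\varphi(t)-b\{\sin x(t)-\sin x(0)\}.\tag{4.4}$$

We construct a covariate law, common to both hypotheses, which makes this small.

*The covariate.* Let $B$ be fractional Brownian motion started from an independent standard normal variable. Define $G^*$ by

$$\varphi(t+c_1\delta^sG^*(t))=\varphi(t)+b\{\sin B(t)-\sin B(0)\}.$$

Both partial derivatives of $(t,y)\mapsto\varphi^{-1}(\varphi(t)+by)-t$ are $O(b)$ on $[0,1]\times[-2,2]$. Hence $G^*(0)=0$ and, for every $p\ge1$,

$$\{E|G^*(t)-G^*(t')|^p\}^{1/p}\le C_ph(|t-t'|/h)^H.\tag{4.5}$$

For $e=\pm1$ and $i=0,\dots,7$, fix an increasing piecewise linear bijection $\Phi_{ei}$ of $\mathbb R$ with $\Phi_{ei}(z+1)=\Phi_{ei}(z)+1$. Choose it so that $g(\Phi_{ei}(z))=e$ unless $z\bmod1$ lies in the arc $[i/8,(i+1)/8)$. Let $\chi:[0,1]\to[0,1]$ be Lipschitz, zero at the endpoints, and one on $[1/16,15/16]$. On the block $[jh,(j+1)h]$ put

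$$x(t)=T_t(B(t)),\qquad T_t(z)=z+\chi(t/h-j)\{\delta\Phi_j(z/\delta)-z\}.$$

The maps $\Phi_j$ are chosen successively. Toss an independent coin for each block, and with probability $1/4$ take $\Phi_j$ to be the identity. Otherwise take $\Phi_j=\Phi_{ei}$, with $e$ and $i$ chosen as follows. Writing $D_j=\{G(jh)-G^*(jh)\}/h$, let $e=-1$ if $D_j>0$ and $e=1$ if not. Let $i$ index the first arc in which $B/\delta\bmod1$ spends at most one eighth of the block.

*Tracking.* With the second choice, $g(x/\delta)=e$ on at least three quarters of the block. Thus in all cases

$$e\{G((j+1)h)-G(jh)\}\ge h\nu_j,$$

where the $\nu_j$ are iid, equal to $1/2$ with probability $3/4$ and to $-1$ otherwise. Their mean is $1/8$.

If $D_j\ne0$, look back to the last index $j-k$ at which the sequence was zero or had the opposite sign. This gives $|D_j|\le2+\max_{1\le k\le j}(Z_k-k/8)_+$, where

$$Z_k=\Big|\sum_{i=j-k+1}^{j-1}(\nu_i-1/8)\Big|+h^{-1}|G^*(jh)-G^*((j-k)h)|.$$

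By (4.5), $EZ_k^p\le C_pk^{p\max(H,1/2)}$. Consequently $E(Z_k-k/8)_+^2\le(k/8)^{2-p}EZ_k^p$ is summable for large $p$. Hence $ED_j^2\le C$, and (4.5) extends this to $E\{G(t)-G^*(t)\}^2\le Ch^2$ for all $t$.

Since $|x-B|\le C\delta$ and $x(0)=B(0)$, the second moment of (4.4) is at most $Ch^2\delta^{2s}$.

*Assumption A.* Fix $k\le4$ times, and fix one of the at most $17^k$ assignments of maps to their blocks. The maps $T_t$ are then deterministic and uniformly bi-Lipschitz. Because $\chi$ vanishes at block boundaries,

$$|T_t(z)-z|\le C\delta,\qquad|T_t(z)-T_{t'}(z)|\le C\delta\min(1,|t-t'|/h)\le C|t-t'|^H.$$

It follows that $|T_t(z)-T_{t'}(z')|\le C(|z-z'|+|t-t'|^H)$. A change of variables transfers the upper density bound from $B$ to this fixed transformation of $B$. At the chosen times, the law of $x$ is dominated by the sum of these transformed laws. By the coin tosses, it also dominates $4^{-k}$ times the law of $B$. Thus A(ii) and A(iii) hold with a constant depending only on $H$.

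*Conclusion.* By (4.1), the divergence is at most $Cnh^{2+2Hs}$. Choose $h\asymp n^{-1/(2+2Hs)}$ to make it at most $1/2$. The two log relative risks are at distance at least $cb=ch^{1+Hs-H}$ in $\|\cdot\|_*$. The two-point testing bound finishes the proof. □

## APPENDIX

We show that admissible windows have probability bounded away from zero, even when the covariate is prescribed at two times.

Call a continuous path $\omega:[0,1]\to\mathbb R^d$ *rough* if it is Hölder of some order greater than $H/2$ and

$$\limsup_{\tau\downarrow0}\tau^{-H}|e\cdot\{\omega(v+\tau)-\omega(v)\}|>0\tag{A.1}$$

for every rational $v\in(1/2,1)$ and every nonzero $e\in\mathbb R^d$.

**LEMMA A.1** (Algebraic independence). *If $\omega$ is rough and $Y$ is given by (2.4), then no nonzero polynomial in $Y$ vanishes on an open interval $T\subset(1/2,1)$.*

**PROOF.** First suppose that $P_v(z)=\sum_\alpha b_\alpha(v)z^\alpha$ is a polynomial with $C^1$ coefficients and that $P_v(\omega(v))=0$ on $T$. We claim that every $b_\alpha$ vanishes on $T$. Taylor expansion gives

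$$\nabla P_v(\omega(v))\cdot\{\omega(v+\tau)-\omega(v)\}=O(\tau+|\omega(v+\tau)-\omega(v)|^2)=o(\tau^H).$$

By (A.1), $\nabla P_v(\omega(v))=0$ at rational $v\in T$, and hence throughout $T$. Induction on the degree shows that $b_\alpha=0$ for $\alpha\ne0$. Then $b_0=0$ as well.

Let $\mathcal I$ be the ideal of polynomials $P$ with $P(Y)=0$ on $T$. Differentiating this identity gives

$$(\partial_0P)(Y)+\sum_\alpha(L_\alpha P)(Y)\,\omega^\alpha=0,\qquad L_\alpha=\sum_{k=0}^ry_0^k\,\partial_{k\alpha}.$$

By the claim, $\mathcal I$ is invariant under $\partial_0$ and every $L_\alpha$. It is therefore invariant under their commutators. The $k$-fold commutator of $\partial_0$ with $L_\alpha$ is $k!\,\partial_{k\alpha}$ plus polynomial multiples of $\partial_{k'\alpha}$ with $k'>k$. Descending induction on $k$ shows that $\mathcal I$ is invariant under all partial derivatives. If it contained a nonzero polynomial, it would then contain a nonzero constant, which is impossible. □

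**LEMMA A.2** (Admissible windows). *Under Assumption A there are $M<\infty$ and $c>0$, depending only on $d,H,K,r$, with the following property. Let $Q\subset\mathcal X$ have side $\delta=(h/4)^H$. Let $t<t'$ lie in the first half of a window $I$, and put $\tau=(t'-t)^H$. For every Borel set $F\subset\{(z,z')\in Q^2:|z-z'|\le\tau\}$,*

$$P\{(x(t),x(t'))\in F,\ I\text{ is admissible for }Q\}\ge c\tau^{-d}|F|.$$

**PROOF.** Assume $|F|>0$, and write $\mathcal E=\{(x(t),x(t'))\in F\}$. Rescale time and space so that $I$ becomes the unit interval and $Q$ becomes $(0,1)^d$. Call the rescaled path $X$, so that $\omega=X-X(0)$.

For $t''=t_0+3h/4$ we have $\delta\le(t''-t')^H\le4^H\delta$. Assumption A(iii) at $t,t',t''$ and Assumption A(ii) at $t,t'$ give

$$P(\mathcal E)\ge c\tau^{-d}|F|,\qquad P\{X(3/4)\in[1/4,3/4]^d\mid\mathcal E\}\ge2c_0,\tag{A.2}$$

with a constant $c_0>0$. Consider all the conditional laws of $X$ given $\mathcal E$, as the covariate law and $h,I,Q,t,t',F$ vary. They satisfy two uniform bounds.

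First, for every $p\ge1$,

$$E[|X(v)-X(v')|^p\mid\mathcal E]\le C_p|v-v'|^{pH}.\tag{A.3}$$

To prove this, use the triangle inequality to reduce to two times with neither $t$ nor $t'$ strictly between them. Apply A(ii) at these times together with $t,t'$. The exponential factor for the increment in question absorbs its normalized $p$th power. One of the gaps between $t$ and $t'$ has length at least $(t'-t)/3$; bound its density factor by $C\tau^{-d}$. The remaining factors integrate to a constant when $x(t),x(t')$ are held fixed. Integrate over $F$ and divide by $P(\mathcal E)$.

Second, let $1/2<v<v+dq<1$, and let $\Xi_{v,q}$ be the matrix with columns

$$q^{-H}\{X(v+jq)-X(v+(j-1)q)\},\qquad j=1,\dots,d.$$

By A(ii) at $d+3$ times and (A.2), its conditional density is bounded by a fixed integrable function. Singular matrices form a Lebesgue null set. So the smallest singular value satisfies

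$$P\{\sigma_{\min}(\Xi_{v,q})<b\mid\mathcal E\}\le\pi(b),\tag{A.4}$$

for a fixed function $\pi$ with $\pi(b)\to0$ as $b\downarrow0$.

By (A.3), and since $X$ visits the unit cube, these laws are tight in $C([0,1];\mathbb R^d)$. Any weak limit $P_\infty$ inherits (A.3), (A.4) and the second inequality of (A.2). Its paths are therefore Hölder of every order below $H$.

If (A.1) fails at a given $v$ for some $e\ne0$, then $\sigma_{\min}(\Xi_{v,1/k})\to0$ as $k\to\infty$. By Fatou's lemma and (A.4), this has probability zero. Thus $\omega$ is rough $P_\infty$-almost surely. When $X(3/4)\in[1/4,3/4]^d$, the path stays in $(0,1)^d$ on an interval around $3/4$. Lemma A.1 then shows that $\Gamma$ is positive definite. Hence

$$P_\infty\{\Gamma\text{ is positive definite}\}\ge2c_0.\tag{A.5}$$

Let $\mathcal G_M$ be the set of paths that are admissible with constant $M$. Since the cube is open, Fatou's lemma and compactness of the unit sphere show that the least eigenvalue of $\Gamma$ is lower semicontinuous in $X$. The sets $\mathcal G_M$ are therefore open, and they increase to the event in (A.5).

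Suppose that for every integer $M$ some law in the family gave $\mathcal G_M$ probability less than $c_0$. By the portmanteau theorem, a subsequential limit would give each $\mathcal G_M$ probability at most $c_0$. This contradicts (A.5). So for some $M$ all these probabilities are at least $c_0$, and the first inequality of (A.2) completes the proof. □
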